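# Accelerated DP-SGD: Near-Optimal Privacy Cost for Convex Losses with Unknown Thin Valleys

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic DP-SGD (Du et al., 2021) lowers the clipping threshold and raises the per-step privacy cost during training. Its analysis leaves open how to profit from local geometry that is unknown in advance. We study this question for convex Lipschitz losses in dimension $d$.

Suppose the $\alpha$-optimal points form a set of diameter at most $D$ that is *thin*: it has Gaussian width at most $\gamma^2D\sqrt d$, or lies within $\gamma^{3/2}D$ of an affine subspace of dimension at most $\gamma d$. We give an algorithm whose privacy cost is, up to logarithms, that of a problem in dimension $\gamma d$. It is told $D$ and $\gamma$ but not the orientation of the set, and it only post-processes the noisy gradients of DP-SGD. It therefore also works under local privacy, for $\gamma\ge d^{-1/2}$.

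For small $\alpha$ and large $\gamma d$, this cost is optimal on the class up to logarithms under Gaussian differential privacy. In contrast, every predefined monotone schedule pays for all $d$ dimensions on some thin loss, under a mild batch-size condition. Finally, no method with per-step accounting can lower the exponents $2$ and $3/2$ below $1$. The exact exponents remain open.

## 1 Introduction

DP-SGD (Abadi et al., 2016) releases one noisy gradient per step and adds up the privacy costs. In federated learning without a trusted server, each client's message has to be protected on its own in the same way. Du et al. (2021) showed empirically that varying the threshold and the noise over time improves accuracy. Their analysis suggests that the best allocation depends on the curvature met along the way, which is not available before training.

For convex losses the difficulty is already visible. Standard guarantees depend on the near-optimal set only through its diameter, and they charge that diameter once for each dimension. One flat direction thus costs as much as $d$ flat directions. A public constraint set or a public preconditioner can avoid this, but both require the geometry to be known.

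We show that it can be avoided when the geometry is unknown. Our contributions, all for convex Lipschitz losses, are as follows.

- **An algorithm.** The privacy noise is used to sample a local Gibbs distribution, and Nesterov momentum is applied to the samples. If the near-optimal set is thin, the samples have small variance, and $d$ is replaced by $\gamma d$ up to logarithms (Theorem 1). No smoothness is needed. For small target error and large $\gamma d$, the bound is optimal up to logarithms (Theorem 2).
- **A polynomial gain over scheduling.** With batches that are not too small, or in the local model, predefined monotone schedules pay for dimension $d$ even when the near-optimal set surrounds a line (Theorem 3). The gap in sample size reaches $\sqrt d$ up to logarithms.
- **A limit for every optimizer.** Thinness of polynomial order is necessary for all methods with per-step accounting, including adaptive schedules and DP-Adam (Theorem 4). This bound does not match Theorem 1 in the thinness exponent.

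## 2 Differential Privacy and Dynamic DP-SGD

**Definition 1** (Dong et al., 2022). A mechanism is $\mu$-GDP if its outputs on any two neighboring inputs are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$.

Each record $\omega$ has a convex $G$-Lipschitz loss $f(\cdot,\omega)$ on $\mathbb R^d$, and $\nabla f$ denotes a fixed choice of subgradient. A *per-step method* runs for finitely many steps. At step $t$ it chooses $\theta_t,C_t,\sigma_t$ from the earlier releases and receives
$$
\sum_{\omega\in X_t}\mathrm{CL}(\nabla f(\theta_t,\omega);C_t)+\mathcal N(0,\sigma_t^2I),\qquad \mathrm{CL}(g;r)=g\min(1,r/\|g\|). \tag{1}
$$
Its output is any function of the releases. Put $\mu_t=C_t/\sigma_t$. We consider two models, each with a *budget* $B$.

**Central model.** The objective $L$ is the average loss of $N$ records. Neighbors differ by adding or removing a record, and the normalizer $N$ is public. The batch $X_t$ is a Poisson sample with rate $p_t\ge1/N$, and we require $\sum_tp_t^2\mu_t^2\le\mu^2$. Set $B=N^2\mu^2$.

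For a fixed full-batch schedule this condition gives $\mu$-GDP. It is also implied by the condition $\sum_tp_t^2(e^{\mu_t^2}-1)\le\mu^2$ of Du et al., so our lower bounds cover their accountant.

**Local model.** There are $N$ users with i.i.d. records, and $L$ is the population loss. Each $X_t$ consists of one fresh user. We require $2\mu_t\le\mu\le2$, so every message is $\mu$-GDP. Set $B=N\mu^2/4$.

Let $\theta^*$ minimize $L$, let $L^*=L(\theta^*)$, and write
$$
K_\alpha=\{\theta:L(\theta)\le L^*+\alpha\},\qquad w(K)=\mathbb E\sup_{\theta\in K}\langle Z,\theta\rangle,\quad Z\sim\mathcal N(0,I).
$$
The letters $c,C$ denote positive universal constants that may change between occurrences.

**Motivations of this work:** If $K_\alpha$ has diameter $D$, noisy SGD with a decaying step size reaches it with budget $\tilde O(dG^2D^2/\alpha^2)$. Now picture $K_\alpha$ as a narrow valley. The iterate feels the slope of the floor only while it stays near the floor. This forces small steps, and small steps cross the valley slowly. Momentum would cross it faster, but it also amplifies noise, and in the worst case the two effects cancel (Lan, 2012). We will let the walls of the valley remove most of the noise before momentum acts on it.

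## 3 Accelerated DP-SGD

We fix $C_t=G$, so clipping is inactive, and use constant noise. After scaling, each release has the form
$$
\hat g=g+\mathcal N(0,G^2I/h),\qquad \mathbb Eg\in\partial L(\theta),\quad\|g\|\le G. \tag{2}
$$
In the local model $h=\mu^2/4$. In the central model we take full batches and $\sigma_t=NG/\sqrt h$, with any $h\le1$. In both models $T$ steps use budget $Th$, and the privacy guarantee involves no approximation.

### 3.1 Thin Valleys

**Definition 2.** For $0<\gamma\le1$, a set $K$ is *$(D,\gamma)$-thin* if its diameter is at most $D$ and at least one of the following holds:

- (a) $w(K)\le\gamma^2D\sqrt d$;
- (b) $K$ lies within distance $\gamma^{3/2}D$ of an affine subspace of dimension at most $\gamma d$.

Case (a) includes sets that are far from every low-dimensional subspace, such as a rotated $\ell_1$ ball.

### 3.2 Privacy Noise as a Sampler

Fix an *anchor* $x$ and numbers $0<\eta<\lambda$. Starting at $v_0=x$, run DP-SGD with weight decay toward the anchor:
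$$
v_{t+1}=x+q\,(v_t-\eta\hat g_t-x),\qquad q=1-\eta/\lambda. \tag{3}
$$
Define the temperature and the local Gibbs distribution by
$$
\tau=\frac{\eta G^2q^2}{h(1+q)},\qquad \pi_x(y)\propto\exp\Big(-\frac1\tau\Big[L(y)+\frac{\|y-x\|^2}{2\lambda}\Big]\Big).
$$

**Lemma 1.** In the quadratic Wasserstein distance $W$,
$$
W(\mathrm{law}(v_n),\pi_x)\le q^{n/2}\,W(\delta_x,\pi_x)+3G\sqrt{\lambda\eta}.
$$

A sample $Y\sim\pi_x$ gives an unbiased estimate $(x-Y)/\lambda$ of the gradient of
$$
\Phi(x)=-\tau\log\mathbb E\exp\Big(-\frac{L(x+\sqrt{\lambda\tau}\,Z)-L^*}{\tau}\Big). \tag{4}
$$
This function is convex by Prékopa's theorem. Its Hessian is $I/\lambda-\mathrm{Cov}(Y)/(\lambda^2\tau)$, so it is $1/\lambda$-smooth.

### 3.3 Variance in a Thin Valley

In general $\mathrm{Var}(Y)=\mathbb E\|Y-\mathbb EY\|^2$ can be as large as $d\lambda\tau$. Thinness makes it much smaller. Define
$$
M(x)=\min_y\Big\{L(y)-L^*+\frac{\|y-x\|^2}{2\lambda}\Big\}.
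$$

**Lemma 2.** Let $\tau d\le\alpha$, $\kappa=1+M(x)/\alpha$ and $Y\sim\pi_x$. Then
$$
\mathbb E\|Y-x\|^2\le C\lambda\alpha\kappa,\qquad \mathrm{Var}(Y)\le C\kappa\sqrt{\lambda\tau}\;w(K_\alpha).
$$
If $K_\alpha$ lies within $r$ of a $k$-dimensional affine subspace, then also $\mathrm{Var}(Y)\le k\lambda\tau+C\kappa^2r^2$.

### 3.4 The Algorithm

**Algorithm 1 (Accelerated DP-SGD).**

*Input:* $G,D,\gamma,\alpha,h$, a starting point $\theta$, and a bound $\Delta\ge\max(\alpha,L(\theta)-L^*)$.

Set $J=\lceil\log_2(2\Delta/\alpha)\rceil$, $\beta=c/J$, $a=\gamma/\beta$, $R=\lceil1/\gamma\rceil$ and $\ell=\log\frac{GD}{\alpha\gamma\beta}$. For $j=J,\dots,1$, run the following *stage*.

1. Set $\lambda=2^ja^2D^2/\alpha$, $\eta=2^j\alpha\beta h/(G^2d\ell)$ and $n=\lceil2\ell\lambda/\eta\rceil$.
2. Set $x_0=y_0=\theta$. For $i=0,\dots,R-1$, run $n$ steps of (3) with anchor $x_i$, call the result $y_{i+1}$, and set
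$$x_{i+1}=y_{i+1}+(1-a)(y_{i+1}-y_i).$$
3. From $\bar y=\frac1R\sum_{i<R}y_i$, run $n$ plain steps $v\leftarrow v-\eta\hat g$. Replace $\theta$ by the average of their query points.

If $a>1$, omit line 2 and run line 3 from $\theta$ with $n=\lceil2^jD^2/(\alpha\beta\eta)\rceil$. The output is the final $\theta$.

**Remark on federated learning:** Clients send the same messages as in vanilla DP-SGD with local noise. Only the server's update changes.

## 4 Theoretical Analysis

Write $m=GD/\alpha$, so that the standard budget is $\tilde O(dm^2)$. All proofs are in the appendix.

**Theorem 1.** Let the losses be convex and $G$-Lipschitz, and let $K_\alpha$ be $(D,\gamma)$-thin. If $h\le\min(1,\gamma^2d)$, Algorithm 1 returns a point of $K_\alpha$ with probability at least $0.9$, using budget
$$
Th\le C\,\gamma d\,m^2J^4\ell^2.
$$
Thus $N=\tilde O(m\sqrt{\gamma d}/\mu)$ records suffice in the central model. If $\gamma\ge d^{-1/2}$, then $N=\tilde O(\gamma d\,m^2/\mu^2)$ users suffice in the local model.

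**Remark on convergence rate:** Suppose $K_\alpha$ lies within $r$ of an unknown $k$-dimensional affine subspace. Case (b) gives
$$
B=\tilde O\Big(\frac{G^2}{\alpha^2}\big(kD^2+d\,r^{2/3}D^{4/3}\big)\Big),
$$
with $k$ replaced by $\max(k,\sqrt d)$ in the local model. For sharp walls, meaning $r=O(\alpha/G)$, the error is
$$
\alpha=\tilde O\big(GD\,[\sqrt{k/B}+(d/B)^{3/4}]\big),
$$
in place of $GD\sqrt{d/B}$. The subspace is never estimated.

**Remark on unknown curvature:** Suppose $L(\theta)-L^*\ge\frac12(\theta-\theta^*)^\top H(\theta-\theta^*)$ with $H\succeq\nu I$. Case (a) holds with $D^2=8\alpha/\nu$ and $\gamma=(\nu\operatorname{tr}H^{-1}/d)^{1/4}$. The usual factor $d/\nu$ becomes $(d/\nu)^{3/4}(\operatorname{tr}H^{-1})^{1/4}$. The eigenvectors of $H$ need not be known, and $L$ need not be differentiable.

**Theorem 2.** Let $\gamma d\ge C$, $m\ge C\gamma^{-3/2}$ and $\mu\le2$. Consider any central $\mu$-GDP algorithm, or any local protocol in which each user sends one adaptively chosen $\mu$-GDP message. Suppose it returns a point of $K_\alpha$ with probability $0.9$ whenever $K_\alpha$ is $(D,\gamma)$-thin and $L(0)-L^*\le GD$. Then $B\ge c\,\gamma d\,m^2$.

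**Remark on optimality:** Theorem 2 allows arbitrary messages, and it holds in case (b) even when the subspace is public. So on this class, not knowing the geometry costs only logarithms.

We next consider the update of Du et al.: $\theta_{t+1}$ is $\theta_t$ minus $\eta_t/b_t$ times the release (1), where $b_t$ is the realized or expected batch size. Call a predefined schedule *monotone* if $\eta_t$ and $C_t$ are non-increasing and $\mu_t$ is non-decreasing. This covers vanilla DP-SGD, growing-$\mu_t$, sensitivity decay and their combination. In the central model, assume a constant rate $p$ with $p=1$ or $pN\ge C\log(2T)$.

**Theorem 3.** Let $d\ge4$ and $m\ge C$. There is a convex $G$-Lipschitz loss, with $K_\alpha$ of diameter at most $D$ and within $2\alpha/G$ of a line, for which the following holds. Start from $\theta_1\sim\mathcal N(0,C^2D^2I)$ and use any monotone schedule with $B\le c\,dm^2$. Then the last iterate lies outside $K_\alpha$ with probability at least $0.9$. The same holds for the average of any fixed final segment of the iterates.

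**Remark on the size of the gap:** This starting point changes only the logarithms in Theorem 1. For $m=Cd^{3/2}$, that theorem applies with $\gamma=1/d$ centrally and $\gamma=d^{-1/2}$ locally. In both models Algorithm 1 needs fewer samples by a factor $\tilde\Omega(\sqrt d)$.

**Theorem 4.** Let $C\le m\le c(d/\log d)^{1/3}$. Every per-step method with $B\le c\,dm$ misses $K_\alpha$ with probability at least $0.8$ on some convex $G$-Lipschitz loss with these properties:

- $K_\alpha$ has diameter at most $D$, and $L(0)-L^*\le GD$;
- $K_\alpha$ lies within $5\alpha/G$ of a subspace of dimension at most $m$;
- $w(K_\alpha)\le C\alpha\sqrt d/G$.

**Remark on the remaining gap:** For valleys with sharp walls and dimension at most $m$, in the range of Theorem 4, the worst-case budgets compare as follows.

| Method | Budget |
|---|---|
| Monotone dynamic DP-SGD | $\Omega(dm^2)$ |
| Algorithm 1 | $\tilde O(dm^{4/3})$ |
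| Any per-step method | $\Omega(dm)$ |

If either exponent in Definition 2 were replaced by some $s<1$, the losses of Theorem 4 would be thin with $\gamma=O(m^{-1/s})$ for large $d$. The conclusion of Theorem 1 would then be false for every per-step method. We have not closed the gap between the last two rows. Theorem 4 does not concern algorithms that keep intermediate computations secret.

## 5 Related Work

**Schedules.** Budget allocation across steps is studied by Du et al. (2021), Hong et al. (2022), and Biccari and Song (2026). Algorithm 1 spends its budget uniformly and obtains its gain from post-processing.

**Geometry in private optimization.** The worst-case convex rates are due to Bassily et al. (2014) in the central model and Duchi et al. (2014) in the local model. Theorem 2 is a standard packing argument of this kind.

The closest upper bounds are those of Talwar et al. (2014), who use the Gaussian width of a public constraint set, and Asi et al. (2021), who adapt to Euclidean growth using the localization of Feldman et al. (2020). Euclidean growth controls only the diameter of $K_\alpha$. Song et al. (2021) remove the dimension for generalized linear models, whose gradients span few directions. That is the opposite of our setting, where few directions are flat.

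**Instance-dependent stochastic optimization.** Averaging adapts to the Hessian asymptotically for smooth strongly convex losses (Polyak and Juditsky, 1992). Jiang and Pananjady (2026) give finite-sample results in that setting. For general convex functions, Zhu et al. (2016) give an adaptive algorithm in dimension one. We know of no earlier bound of the form of Theorem 1 from noisy gradients of a nonsmooth loss.

**Techniques.** The function (4) and its estimation by a Langevin loop come from Entropy-SGD (Chaudhari et al., 2017). The outer loop is an accelerated proximal scheme, as in Lin et al. (2015). Wang et al. (2015) connected Langevin noise with privacy. Lemma 1 follows the method of Durmus et al. (2019), and bounds on covariance by Gaussian width appear in Eldan (2018). The new step is to combine these tools so that acceleration lowers the statistical cost.

Theorem 4 starts from the chain of Nesterov (2004). It hides undiscovered directions in the spirit of Bubeck et al. (2019). It charges order $d$ units of information per direction, as Menart and Nikolov (2025) do in their running-time bounds for private oracles.

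## 6 Conclusions

On convex losses with thin near-optimal sets, the releases of DP-SGD support a polynomially smaller privacy cost than monotone schedules achieve in the worst case. Algorithm 1 attains the optimal cost for this class up to logarithms, with no trusted server when $\gamma\ge d^{-1/2}$. It needs bounds on $D$ and $\gamma$ and many rounds of interaction, and we have not tested it experimentally. The main open question is whether the budget $dm^{4/3}$ can be lowered to $dm$.

## References

- M. Abadi et al. Deep learning with differential privacy. CCS, 2016.
- L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., 2008.
- H. Asi, D. Levy, J. Duchi. Adapting to function difficulty and growth conditions in private optimization. arXiv:2108.02391, 2021.
- R. Bassily, A. Smith, A. Thakurta. Private empirical risk minimization. FOCS, 2014.
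- U. Biccari, Y. Song. When to spend privacy: optimal allocation in private learning. arXiv:2610.39954, 2026.
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. NeurIPS, 2019.
- L. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. Comm. Math. Phys., 2000.
- P. Chaudhari et al. Entropy-SGD: biasing gradient descent into wide valleys. ICLR, 2017.
- S. Daneri, G. Savaré. Eulerian calculus for the displacement convexity in the Wasserstein distance. SIAM J. Math. Anal., 2008.
- J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022.
- J. Du, S. Li, X. Chen, S. Chen, M. Hong. Dynamic differential-privacy preserving SGD. arXiv:2111.00173, 2021.
- J. Duchi, M. Jordan, M. Wainwright. Privacy aware learning. JACM, 2014.
- A. Durmus, S. Majewski, B. Miasojedow. Analysis of Langevin Monte Carlo via convex optimization. JMLR, 2019.
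- R. Eldan. Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. GAFA, 2018.
- V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC, 2020.
- J. Hong, Z. Wang, J. Zhou. Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent. FAccT, 2022.
- L. Jiang, A. Pananjady. Instance-optimal stochastic convex optimization. arXiv:2603.25657, 2026.
- G. Lan. An optimal method for stochastic composite optimization. Math. Program., 2012.
- H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.
- M. Menart, A. Nikolov. On the gradient complexity of private optimization with private oracles. arXiv:2511.13999, 2025.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*, 2004.
- B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. SIAM J. Control Optim., 1992.
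- S. Song, T. Steinke, O. Thakkar, A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS, 2021.
- K. Talwar, A. Thakurta, L. Zhang. Private empirical risk minimization beyond the worst case. arXiv:1411.5417, 2014.
- Y.-X. Wang, S. Fienberg, A. Smola. Privacy for free: posterior sampling and stochastic gradient Monte Carlo. ICML, 2015.
- Y. Zhu, S. Chatterjee, J. Duchi, J. Lafferty. Local minimax complexity of stochastic convex optimization. NeurIPS, 2016.

## A Appendix

### A.1 Proof of Lemma 1

Let $\mathcal H(\rho)=\tau\,\mathrm{KL}(\rho\,\|\,\mathcal N(x,\lambda\tau I))$. By the Gibbs variational principle, $\pi=\pi_x$ minimizes $\mathcal H(\rho)+\mathbb E_\rho L$.

Let $\rho_t$ be the law of $v_t$, and let $\rho_t^+$ be the law of $v_t-\eta g_t$. Couple $v_t$ optimally with $\pi$ and draw $g_t$ afresh. Convexity gives
$$
W^2(\rho_t^+,\pi)\le W^2(\rho_t,\pi)+2\eta(\mathbb E_\pi L-\mathbb E_{\rho_t}L)+\eta^2G^2.
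$$

The definition of $\tau$ says that $q^2\eta^2G^2/h=\lambda\tau(1-q^2)$. So $\rho_t$ arises from $\rho_{t-1}^+$ by running the Ornstein–Uhlenbeck flow with stationary law $\mathcal N(x,\lambda\tau I)$ for time $\lambda\log(1/q)$. This is the Wasserstein gradient flow of the $1/\lambda$-convex functional $\mathcal H$. Its integrated evolution variational inequality (Ambrosio et al., 2008, Chapter 11; Daneri and Savaré, 2008) states that
$$
W^2(\rho_t,\pi)\le q\,W^2(\rho_{t-1}^+,\pi)+2\lambda(1-q)\big(\mathcal H(\pi)-\mathcal H(\rho_t)\big).
$$

Since $\lambda(1-q)=\eta$, the two displays and the minimality of $\pi$ give
$$
W^2(\rho_t^+,\pi)\le qW^2(\rho_{t-1}^+,\pi)+\eta^2G^2.
$$
Hence $W(\rho_n^+,\pi)\le q^{n/2}W(\rho_0^+,\pi)+G\sqrt{\lambda\eta}$. Finally, use $W(\rho_t,\rho_t^+)\le\eta G\le G\sqrt{\lambda\eta}$ at $t=0$ and $t=n$. ∎

### A.2 Proof of Lemma 2

Translate so that $\theta^*=0$ and $L^*=0$. Write
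$$
L(y)+\|y-x\|^2/(2\lambda)=M(x)+\tau V(y),
$$
where $V$ is convex with minimum $0$ at some point $p$. Since $V(p+2u)\ge2V(p+u)$, a change of variables gives $\mathbb Ee^{V(Y)/2}\le2^d$. Thus $\mathbb EV(Y)^2\le Cd^2$, which proves the first claim.

It also shows that $t=\max(1,L(Y)/\alpha)$ satisfies $\mathbb Et^2\le C\kappa^2$. By convexity, $Y\in tK_\alpha$.

Put $\sigma=\sqrt{\lambda\tau}$. The law $\pi_x$ has a log-concave density with respect to $\mathcal N(x,\sigma^2I)$. By the contraction theorem of Caffarelli (2000), we may write $Y=\mathcal T(Z)$, where $\mathcal T$ is the gradient of a convex function and $0\preceq\nabla\mathcal T\preceq\sigma I$ almost everywhere. The Gaussian Poincaré inequality gives $\mathrm{Cov}(Y)\preceq\sigma^2I$. Together with integration by parts, it also gives
$$
\mathrm{Var}(Y)\le\mathbb E\operatorname{tr}[(\nabla\mathcal T)^2]\le\sigma\,\mathbb E\operatorname{tr}\nabla\mathcal T=\sigma\,\mathbb E\langle Z,Y\rangle\le\sigma\,\mathbb E[t\,S(Z)],
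$$
where $S(z)=\sup_{\theta\in K_\alpha}\langle z,\theta\rangle$.

Because $0\in K_\alpha$, every $\theta\in K_\alpha$ has $\|\theta\|\le\sqrt{2\pi}\,w(K_\alpha)$. The Poincaré inequality then gives $\mathbb ES(Z)^2\le(1+2\pi)w(K_\alpha)^2$. Cauchy–Schwarz proves the second claim.

For the last claim, let $P$ project onto the direction space of the affine subspace. Then $\|(I-P)\theta\|\le2r$ on $K_\alpha$, so $\|(I-P)Y\|\le2rt$. Also $\mathrm{Var}(PY)\le k\sigma^2$. ∎

### A.3 Proof of Theorem 1

Convexity gives $K_{2^j\alpha}-\theta^*\subseteq2^j(K_\alpha-\theta^*)$, so $K_{2^j\alpha}$ is $(2^jD,\gamma)$-thin. We show that stage $j$, started in this set, ends in $K_{2^{j-1}\alpha}$ with probability at least $1-C\beta$. A union bound then gives success probability $0.9$.

Translate and rescale so that $\theta^*=0$, $L^*=0$ and $2^j\alpha=2^jD=1$. The Lipschitz constant becomes $m$, and $m\ge2$ because $K_1$ contains a ball of radius $1/m$. First assume $a\le1$. The parameters satisfy
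$$
\lambda=a^2,\qquad\eta=\frac{\beta h}{m^2d\ell}\le\frac\lambda2,\qquad\tau d\le\frac\beta\ell,\qquad\gamma=a\beta .
$$

**The smoothed loss.** We claim that
$$
0\le M\le\Phi\le L+2\beta. \tag{5}
$$
If $p$ attains $M(x)$, strong convexity gives
$$
L(y)+\|y-x\|^2/(2\lambda)\ge M(x)+\|y-p\|^2/(2\lambda).
$$
Integration gives $\Phi\ge M$. For the upper bound, test the variational principle with $\mathcal N(x,s^2\lambda\tau I)$, where $s=\beta/m$:
$$
\Phi(x)\le L(x)+ms\sqrt{\lambda\tau d}+\tau d\log(1/s)\le L(x)+2\beta.
$$

**One outer round.** Set $z_0=y_0$ and $z_{i+1}=z_i+(y_{i+1}-x_i)/a$. Then
$$
x_i=(1-a)y_i+az_i,\qquad y_{i+1}=(1-a)y_i+az_{i+1}.
$$
Define $\mathcal E_i=\Phi(y_i)+\frac12\|z_i\|^2$, so that $\mathcal E_0\le3$. Write $g=\nabla\Phi(x_i)$ and $y_{i+1}=x_i-\lambda g+e$. Here $x_i-\lambda g$ is the mean of $\pi_{x_i}$, and $z_{i+1}=z_i-ag+e/a$.

Put $\Psi=\Phi(x_i)-\frac\lambda2\|g\|^2$. Smoothness gives
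$$
\Psi\ge\Phi(x_i-\lambda g)\ge0,\qquad \Phi(y_{i+1})\le\Psi+\|e\|^2/(2\lambda).
$$
Convexity gives $\Phi(x_i)\le(1-a)\Phi(y_i)+a\Phi(0)+a\langle g,z_i\rangle$. With (5) and $\lambda=a^2$, this becomes
$$
\Psi+\tfrac12\|z_i-ag\|^2\le\mathcal E_i-a\Phi(y_i)+2a\beta. \tag{6}
$$
Therefore
$$
\mathcal E_{i+1}\le\mathcal E_i-a\Phi(y_i)+2a\beta+\frac{\langle z_i-ag,e\rangle}a+\frac{\|e\|^2}{a^2}. \tag{7}
$$

**The noise terms.** Let $\nu$ be the first index with $\mathcal E_\nu>1/\beta$. Condition on the past at a round $i<\nu$.

The point $y_i$ is a convex combination of $z_0,\dots,z_i$, so $\|z_i-y_i\|^2\le8/\beta$. Since $\Phi$ is nonnegative and $1/\lambda$-smooth,
$$
M(x_i)\le\Phi(x_i)\le2\Phi(y_i)+\|x_i-y_i\|^2/\lambda\le10/\beta.
$$
Thus Lemma 2 applies with $\kappa\le11/\beta$ and $\lambda\tau\le a^2/d$. For $Y\sim\pi_{x_i}$, the two cases of Definition 2 give
$$
\text{(a)}\quad\mathrm{Var}(Y)\le Ca\gamma^2/\beta,\qquad\qquad\text{(b)}\quad\mathrm{Var}(Y)\le\gamma a^2+C\gamma^3/\beta^2.
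$$
Both bounds are at most $Ca^3\beta$.

Lemma 2 also gives $W(\delta_{x_i},\pi_{x_i})\le Ca/\sqrt\beta$. We have $q^{n/2}\le e^{-\ell}\le a\beta^2$. The assumption $h\le\gamma^2d$ gives $m\sqrt{\lambda\eta}\le a\gamma\sqrt\beta$. By Lemma 1, the law of $y_{i+1}$ is within $Ca^2\beta^{3/2}$ of $\pi_{x_i}$. Consequently
$$
\|\mathbb Ee\|\le Ca^2\beta^{3/2},\qquad\mathbb E\|e\|^2\le Ca^3\beta.
$$
By (6), $\|z_i-ag\|\le C/\sqrt\beta$. Substituting in (7),
$$
\mathbb E[\mathcal E_{i+1}\mid\text{past}]\le\mathcal E_i-a\Phi(y_i)+Ca\beta .
$$

**End of the stage.** Sum this inequality up to $R\wedge\nu$. Since $1\le Ra\beta\le2$,
$$
\mathbb E\,\mathcal E_{R\wedge\nu}+a\,\mathbb E\sum_{i<R\wedge\nu}\Phi(y_i)\le C.
$$
It follows that $\mathbb P(\nu\le R)\le C\beta$ and $\mathbb E[\mathbf 1_{\nu>R}\,\Phi(\bar y)]\le C\beta$.

For line 3, the usual telescoping of squared distances gives, for every point $p$,
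$$
\mathbb E[L(\theta)\mid\bar y]\le L(p)+\frac{\|\bar y-p\|^2}{2\eta n}+\frac{\eta m^2}2\Big(1+\frac dh\Big). \tag{8}
$$
The last term is at most $\beta$, and $\eta n\ge\lambda$. Minimizing over $p$ bounds the right side by $M(\bar y)+\beta\le\Phi(\bar y)+\beta$. Markov's inequality now gives $\mathbb P(L(\theta)>1/2)\le C\beta$.

The budget of the stage is
$$
(R+1)nh\le\frac C\gamma\cdot\frac{a^2m^2d\ell^2}\beta=\frac{C\gamma dm^2\ell^2}{\beta^3}.
$$

If $a>1$, apply (8) with $p=0$ and $\eta n\ge1/\beta$ to get $\mathbb EL(\theta)\le2\beta$. The budget is at most $Cdm^2\ell/\beta^2$, which obeys the same bound because $\gamma>\beta$. Summing over the $J$ stages completes the proof. ∎

### A.4 Proof of Theorem 2

Let $k=\lfloor\gamma d\rfloor$. Let $\mathcal B$ be the centered ball of radius $r=D/4$ in a $k$-dimensional subspace, and let $\Pi$ be the projection onto $\mathcal B$. For $\|\omega\|\le1$ set
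$$
f(\theta,\omega)=\tfrac G3\big[2\operatorname{dist}(\theta,\mathcal B)-\langle\omega,\theta\rangle\big].
$$
Choose $v$ uniformly from a $\frac12$-separated set of $e^{ck}$ unit vectors in the subspace, and let $\delta=400/m$. Locally, each record equals $v$ with probability $\delta$ and is $0$ otherwise. Centrally, $\lceil\delta N\rceil$ records equal $v$ and the rest are $0$. In both cases
$$
L(\theta)-L^*\ge\tfrac G3\big[\operatorname{dist}(\theta,\mathcal B)+\delta(r-\langle v,\Pi\theta\rangle)\big].
$$
So $K_\alpha$ lies within $3D/m$ of $\mathcal B$ and is $(D,\gamma)$-thin. Every $\theta\in K_\alpha$ satisfies $\|\Pi\theta/r-v\|^2\le24/400<1/16$, and therefore identifies $v$.

Compare the output with the output on all-zero data. Centrally, group privacy bounds the KL divergence by $\frac12(2\lceil\delta N\rceil\mu)^2\le4\delta^2B+16$. Locally, each message has conditional law $(1-\delta)Q_0+\delta Q_v$, where $\chi^2(Q_v\|Q_0)\le e^{\mu^2}-1$. The total divergence is then at most $N\delta^2(e^{\mu^2}-1)\le C\delta^2B$. Fano's inequality gives $\delta^2B\ge ck$. ∎

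### A.5 A Change of Measure

**Lemma 3.** Let $\mathbb P$ and $\mathbb P_0$ describe two adaptive processes with the same initial randomness and standard Gaussian noise. Suppose their conditional means differ by $\delta_t$ at step $t$, with $\sum_t\|\delta_t\|^2\le H$ on every path. Then $\mathbb P(A)\le\sqrt{e^H\mathbb P_0(A)}$ for every event $A$.

*Proof.* Under $\mathbb P_0$, the likelihood ratio is $\exp\sum_t(\langle\delta_t,\xi_t\rangle-\frac12\|\delta_t\|^2)$. Its square is a mean-one martingale times $\exp\sum_t\|\delta_t\|^2$. Apply Cauchy–Schwarz. ∎

### A.6 Proof of Theorem 3

Write $\theta=(u,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$. Up to rescaling, every record has the loss
$$
f(\theta)=|u|+\max(\varepsilon|x|,\|y\|),\qquad G=\sqrt2,\quad D=3\alpha/\varepsilon,\quad\varepsilon=3\sqrt2/m.
$$
The geometric claims are immediate.

By a Chernoff bound, all batch sizes are within a factor $2$ of their mean with probability $0.99$. Condition on such sizes. Since $1\le\|\nabla f\|\le\sqrt2$ almost everywhere, the update is
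$$
\theta_{t+1}=\theta_t-a_tc_t\nabla f(\theta_t)+s_t\xi_t,
$$
where $0<c_t\le1$, the $\xi_t$ are standard Gaussian, and
$$
a_t=\eta_t|X_t|\min(C_t,1)/b_t,\qquad s_t=\eta_t\sigma_t/b_t .
$$
Define
$$
h_t=\frac{a_t^2}{s_t^2},\qquad\tau_t=\frac{s_t^2}{a_t}=\frac{\eta_t\max(C_t,C_t^2)}{\mu_t^2b_t|X_t|}.
$$
Then $\sum_th_t\le4B$, $a_t=\tau_th_t$ and $s_t^2=\tau_t^2h_t$. Monotonicity gives $\tau_j\ge\tau_t/16$ and $s_j\ge s_t/4$ for $j\le t$.

Let $s_0=CD$ be the initial standard deviation, and put $v^2=\sum_{t=0}^Ts_t^2$. For a large constant $\Lambda$, define
$$
\tau_*=\Lambda\varepsilon v/d,\qquad A_t=\{\|y_t\|\le\varepsilon|x_t|,\ |x_t|\le10v\}.
$$

**Claim: if $\tau_t\ge\tau_*$, then $\mathbb P(A_t)\le e^{-d}$.** Let $i\le t$ be the least index with $\sum_{j=i}^{t-1}h_j\le d$. Let $\mathbb P_0$ delete the drift in steps $i,\dots,t-1$. Lemma 3 applies with $H=2d$.

We use the bound $\mathbb P(\|y+sZ\|\le r)\le(Cr/(s\sqrt n))^n$ in $\mathbb R^n$.

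- If $i=1$, then $\theta_t$ is a centered isotropic Gaussian under $\mathbb P_0$. Averaging the bound over $x_t$ gives $\mathbb P_0(A_t)\le(C\varepsilon)^{d-2}$.
- If $i>1$, then under $\mathbb P_0$ the vector $y_t$ is an independent shift of a Gaussian with variance $\sum_{j=i-1}^{t-1}s_j^2\ge(\tau_*/16)^2d$. Thus $\mathbb P_0(A_t)\le(C/\Lambda)^{d-2}$.

For large $m$ and $\Lambda$, both bounds are at most $e^{-4d}$. This proves the claim.

**The flat coordinate barely drifts.** Let $\mathcal D=\varepsilon\sum_ta_t\mathbf 1_{A_t}$. By the claim and Cauchy–Schwarz,
$$
\mathbb E\mathcal D\le4\varepsilon\tau_*B+\varepsilon e^{-d}\sum_ts_t\sqrt{h_t}\le v\big(4\Lambda\varepsilon^2B/d+2e^{-d}\varepsilon\sqrt B\big).
$$
For $B\le c\,dm^2$, this is an arbitrarily small constant multiple of $v$.

Let $x_t^0$ be the walk with the same start and noise as $x_t$ but no drift. Kolmogorov's inequality gives $\max_t|x_t^0|\le9v$ with probability at least $80/81$. On this event, if $\mathcal D\le v$, induction gives $|x_t-x_t^0|\le\mathcal D$ for all $t$.

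The output's coordinate $\hat x$ is then within $\mathcal D$ of the corresponding average $\hat x^0$. The start and the noises of the first half of the steps enter $\hat x^0$ with weights at least $1/2$. Hence $\hat x^0$ is Gaussian with variance at least $c_1^2v^2$, for a universal $c_1\in(0,1]$.

So $|\hat x^0|\ge c_1v/50$ with probability at least $0.98$. For small $c$, we also have $\mathcal D\le c_1v/100$ with probability at least $0.99$. All these events hold together with probability at least $0.9$. On them, $f(\hat\theta)\ge\varepsilon c_1s_0/100>\alpha$. ∎

### A.7 Proof of Theorem 4

We work in dimension $d+1$, which affects only constants.

**The loss.** Let $k=\lfloor m/17\rfloor$, $\alpha=1/(4\sqrt k)$ and $\delta=\alpha/k$. Other values of $G$ and $\alpha$ follow by rescaling. Let $U=(u_1,\dots,u_k)$ be a uniformly random orthonormal frame in $\mathbb R^d$.

For $\theta\in\mathbb R^d$ and $y\in\mathbb R^k$, with $y_0=1$, define
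$$
A(y)=\big(\theta-Uy,\ (y_{j-1}-y_j)_{j=1}^k,\ \alpha\big),
$$
$$
F_i(\theta)=\min\Big\{\|A(y)\|+\delta\sum_{j=1}^ky_j:\ y\ge0,\ y_j=0\text{ for }j>i\Big\}.
$$
The minimizer $y^{(i)}$ is unique. The function $F_i$ is convex and depends only on $u_1,\dots,u_i$. Its gradient is $g_i=(\theta-Uy^{(i)})/\|A(y^{(i)})\|$.

Every record has the loss $|u|+F_k(\theta)$, where $u$ is the extra coordinate. We use the subgradient $(\operatorname{sign}u,g_k)$ with $\operatorname{sign}0=1$, so $G=\sqrt2$. Write $y=y^{(k)}$ and $\rho=\|A(y)\|$.

We have $L^*\le F_k(U\mathbf 1)\le2\alpha$, so $|u|+\rho\le3\alpha$ on $K_\alpha$. Since $\|y-\mathbf 1\|\le k\rho$, the set $K_\alpha-(0,U\mathbf 1)$ lies in the sum of two balls: one of radius $3\alpha$, and one of radius $3\alpha k$ inside the span of $U$. Together with $k^3\le d$ and $F_k(0)\le2$, this gives the three listed properties.

If $y_k=0$, then $\rho\ge1/\sqrt k=4\alpha$, and the point is outside $K_\alpha$.

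**Distant links have little effect.** Let $q=2/3$, $b=\lceil\log_{3/2}(8/\delta)\rceil$ and $x_j=\langle u_j,\theta\rangle$. Let $P_j$ project onto the orthogonal complement of $u_1,\dots,u_j$. Call $\theta$ *$i$-good* if
$$
|x_j|\le\tfrac14(q^{j-i}+\delta)\|P_{j-1}\theta\|\qquad\text{for all }i\le j\le k. \tag{9}
$$
We claim that at an $i$-good point,
$$
y_j=0\ \ (j\ge i+b),\qquad\|g_j-g_{j-1}\|\le40q^{j-i}\ \ (j\ge i). \tag{10}
$$

Summing the squares in (9) gives $\|P_{i-1}\theta\|\le2\|P_k\theta\|\le2\rho$. Hence $|x_j|\le\frac12(q^{j-i}+\delta)\rho$ for $j\ge i$, and $y_i\le|x_i|+\rho\le2\rho$.

Set $z_j=\rho(4q^{j-i}-\delta/2)_+$. Suppose that $y_j-z_j$ has a positive maximum over $j\ge i$. At a maximizing index we have $j>i$ and $y_j>0$, so optimality gives
$$
(y_j-x_j)+(y_j-y_{j-1})+(y_j-y_{j+1})+\delta\rho=0.
$$
The third term is absent if $j=k$, and otherwise it is at least $z_j-z_{j+1}\ge0$. The second term is at least $z_j-z_{j-1}$. With $t=4q^{j-i}$, we obtain
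$$
0>2(t-\delta/2)_+-(3t/2-\delta/2)_+-t/8+\delta/2.
$$
The right side equals $3t/8$ if $t\ge\delta/2$, and is at least $3\delta/16$ otherwise. This contradiction shows that $y_j\le z_j$ for all $j\ge i$, which proves the first part of (10).

Now let $y'=y^{(j-1)}$, and let $\bar y$ be $y$ with coordinates $j,\dots,k$ set to zero. Let $n$ and $n'$ be the unit vectors along $A(y)$ and $A(y')$. Add the optimality condition at $y$ toward the feasible point $y+y'-\bar y$ to the one at $y'$ toward $\bar y$. The result is $\langle n-n',A(y')-A(\bar y)\rangle\ge0$. Therefore
$$
\tfrac\rho2\|n-n'\|^2\le\langle n-n',A(y)-A(y')\rangle\le\langle n-n',A(y)-A(\bar y)\rangle\le\sqrt5\,\|n-n'\|\,\|y-\bar y\|.
$$
Since $\|y-\bar y\|\le12\rho q^{j-i}/\sqrt5$, we get $\|g_k-g_{j-1}\|\le24q^{j-i}$. The triangle inequality completes the proof of (10).

**Standard form of the releases.** Reveal the batch sizes to the method and treat them as its internal randomness. Divided by $\sigma_t$, a release is $\sqrt{h_t}\,\psi_k+\mathcal N(0,I)$, where
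$$
h_t=|X_t|^2\mu_t^2,\qquad\psi_j=\mathrm{CL}\big((\operatorname{sign}u,g_j);C_t\big)/C_t.
$$
We have $\|\psi_j\|\le1$. The vectors being clipped have norm at least $1$, so $\|\psi_j-\psi_{j-1}\|\le\|g_j-g_{j-1}\|$.

In both models $\mathbb E\sum_th_t\le2B$. Halt the method before this sum exceeds $20B$, which changes the output with probability at most $0.1$.

Lay the steps end to end as intervals of length $h_t$. Cut the line into $k-b$ blocks of length $c_0d$, where $c_0=1/(128\cdot120^2)$. For large $m$ we have $k-b-1\ge k/2$, so $B\le c\,dm$ leaves the last block empty. Fill the unused length with queries at the output point.

Split each step that crosses a boundary into independent observations at the same query. A weighted sum of these reproduces the original release.

**An idealized process.** In block $i$, replace $\psi_k$ by
$$
\tilde\psi=\psi_0+\sum_{j=1}^{i+b-1}\mathrm{CL}(\psi_j-\psi_{j-1};\,40q^{j-i}).
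$$
By (10), $\tilde\psi=\psi_k$ at every $i$-good query.

Fix a position $s$ in block $i$ and an index $j\ge i$. Let $\theta(s)$ be the query whose interval contains $s$. It is determined by the internal randomness and the steps completed by position $s$.

Let $\mathbb P_0$ delete from $\tilde\psi$ all summands with index at least $j$. In block $i'\le i$, this changes $\tilde\psi$ by at most $120q^{j-i'}$. So Lemma 3 applies with
$$
H=2\cdot120^2c_0d\,q^{2(j-i)}=d\,q^{2(j-i)}/64.
$$
Under $\mathbb P_0$, given $\theta(s)$ and $u_1,\dots,u_{j-1}$, the vector $u_j$ is uniform on the unit sphere of a space of dimension at least $d/2$. It violates (9) with probability at most $2\exp(-d(q^{2(j-i)}+\delta^2)/64)$.

In the idealized process, the violation therefore has probability at most $\sqrt2e^{-d\delta^2/128}$. Since $\delta^2=1/(16k^3)$, the assumed range of $m$ makes this at most $d^{-5}$. A union bound over $j$ shows that $\theta(s)$ is $i$-good except with probability $d^{-4}$.

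**Return to the real process.** Integrate over $s$ and use the chain rule:
$$
\mathrm{KL}(\text{idealized}\,\|\,\text{real})=\tfrac12\mathbb E\sum_th_t\|\tilde\psi-\psi_k\|^2\le\tfrac12(2k+2)^2\,c_0dk\,d^{-4}\le d^{-2}.
$$
By Pinsker's inequality, the query in the last block of the real process is $(k-b)$-good with probability at least $0.9$. This query is the output, and (10) gives $y_k=0$ there.

Undoing the halting, the original method misses $K_\alpha$ with probability at least $0.8$ on average over $U$. It therefore does so for some fixed $U$. ∎
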